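\documentclass[a4paper,11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\h}{\mathbf h}
\newcommand{\p}{\mathbf p}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\T}{\mathrm T}

\title[The cost of an infinitesimal spectral gap]{The cost of an infinitesimal spectral gap for symmetric matrices with power series entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

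\begin{document}

\begin{abstract}
Power iteration over the Levi-Civita field is known to converge weakly if one eigenvalue dominates already in its constant term. We determine how many matrix-vector products are needed if it dominates only at order $q$. Let $A$ be a real symmetric matrix power series with coefficients of norm at most one. Suppose that its largest eigenvalue exceeds every other one by a series of order at most $q$ with leading coefficient at least $\gamma$, and that a start vector with constant overlap is given. For $q\ge1$, $\gamma\le2^{-30}$ and large dimension, every randomized algorithm that multiplies $A$ by vectors with a bounded number of terms needs $(2^{30}\gamma)^{-2^{q-1}}$ products in the worst case, even to find the constant term of the eigenvector within $1/2$. The hard matrices are linear pencils. A nested Chebyshev iteration attains the exponent $2^{q-1}$, up to logarithmic factors.

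\smallskip
MSC2020: 65F15, 68Q17, 47A55, 13F25.
\smallskip

Keywords: eigenvalue, power iteration, power series, Levi-Civita field, lower bound, degenerate perturbation theory.
\end{abstract}

\maketitle

\section{Introduction}

A symmetric matrix $A=A[0]+A[1]t+A[2]t^2+\cdots$ can be regarded as a matrix over the real Levi-Civita field, in which $t$ is a positive infinitesimal. Its eigenvalues are power series, ordered by the first coefficient in which they differ. Ebker, Muranova and Schmidt \cite{EMS} proved that power iteration for diagonalizable matrices over the Levi-Civita fields converges weakly, which for power series means coefficient by coefficient, if the leading coefficient matrix has a dominant eigenvalue. In an ordered field a weaker assumption is just as natural: the largest eigenvalue may exceed the others by an infinitesimal. Power iteration itself is then of no help, since the constant terms of its iterates depend only on $A[0]$. We ask what it costs to cover this case by any method that, like power iteration, accesses $A$ through matrix-vector products.

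The difficulty is known for dual numbers, where $t^2=0$; see \cite{CQ,YQC} and the methods reviewed in \cite{YQC}. For a matrix that is given explicitly, it is resolved by the reduction process of Kato \cite[Section II.2.3]{Kato} or by the Schur complements of Usevich and Barthelm\'e \cite{UB}. The lower bounds on the number of products that we are aware of concern matrices of numbers. Simchowitz, El Alaoui and Recht \cite{SER} showed that the dependence $\gamma^{-1/2}$ of the Lanczos method on the gap $\gamma$ is optimal for randomized algorithms, and there are similar results for traces and linear systems \cite{Chewi,DEM}.

We allow each gap between the largest eigenvalue and another one to have any order $j\le q$, provided that its leading coefficient is at least $\gamma_j$. The coefficients of $A$ have norm at most one, a good start vector is supplied, and the vectors to be multiplied have a bounded number of terms. We show that the worst-case cost over all dimensions is governed by the single number
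\begin{equation}\label{eq:Gamma}
\Gamma=\gamma_q\prod_{j<q}\gamma_j^{2^{q-1-j}}
=\gamma_q\,\gamma_{q-1}\,\gamma_{q-2}^2\,\gamma_{q-3}^4\cdots\gamma_0^{2^{q-1}} .
\end{equation}
If $q\ge1$ and all $\gamma_j\le2^{-30}$, then $2^{-15\cdot2^q}\Gamma^{-1/2}$ products are necessary (Theorem \ref{thm:lower}). Conversely, $C^{2^q}\Gamma^{-1/2}$ products suffice up to logarithmic factors (Theorem \ref{thm:upper}). Thus, if all $\gamma_j=\gamma$, the classical cost $\gamma^{-1/2}$ for $q=0$ is followed by
$$
\gamma^{-1},\quad \gamma^{-2},\quad\gamma^{-4},\quad\gamma^{-8},\ \dots\qquad\text{for }q=1,2,3,4,\dots
$$
Each further order squares the cost, and for a fixed small $\gamma$ the cost is doubly exponential in $q$ (Corollary \ref{cor:equal}).

Several ingredients of the proof are borrowed. Chains as hard instances go back to Nemirovski and Yudin \cite{NY}, and chains that carry a product of orthogonal matrices are the Feynman--Kitaev construction \cite{KSV}. Scaman et al.\ \cite{Scaman} stretch a chain so that two square roots of condition numbers multiply. The auxiliary variables by which we postpone an interaction to the next order are a perturbation gadget in the sense of \cite{KKR}. The reduction of adaptive queries to a Gram matrix, which is then compared with a Gaussian matrix, follows the strategy of Chewi et al.\ \cite{Chewi}. The new step is Lemma \ref{lem:step}. It stretches a pencil, postpones its gaps and amplifies them at the same time. Since it acts on the small eigenvalues by an analytic change of coordinates, it keeps all their coincidences exact and can be iterated.

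Section 2 fixes the model and collects known facts. Section 3 contains the auxiliary results on chains. The lower bound is proved in Section 4, and the matching algorithm is given in Section 5. Section 6 compares the two bounds and discusses their assumptions.

\section{Preliminaries}

As in \cite{EMS}, $a[j]$ denotes the coefficient of $t^j$ in a series $a$ of numbers, vectors or matrices. If $ct^j$ is the first non-zero term of a scalar series $a$, we call $j$ its \emph{order} and $c$ its \emph{leading coefficient}, and we write $a\succ0$ if $c>0$. We identify symmetric matrices with their quadratic forms and scalars with multiples of $I$. The constants $C$ and those in $O(\cdot)$ are absolute.

\begin{theorem}[Rellich, see {\cite[Section II.6]{Kato}}]
A convergent power series of real symmetric matrices has eigenvalues and an orthonormal basis of eigenvectors that are convergent real power series.
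\end{theorem}

\begin{remark}\label{rem:first}
Let $L$ be such a series, and consider the eigenpairs $(\theta,\bu)$ of this basis with $\theta[0]=0$. Comparison of the linear terms in $L\bu=\theta\bu$ shows that the vectors $\bu[0]$ form an orthonormal eigenbasis of the compression of $L[1]$ to $\ker L[0]$, with the eigenvalues $\theta[1]$.
\end{remark}

\begin{definition}
Let $\bg=(\gamma_0,\dots,\gamma_q)\in(0,1]^{q+1}$. The class $\mathcal M(\bg)$ consists of the pairs $(A,\x)$ of a symmetric matrix $A\in\RR[[t]]^{n\times n}$ and a unit vector $\x\in\RR^n$, with $n$ arbitrary, such that:
\begin{enumerate}[label=(\roman*)]
\item $\|A[j]\|_2\le1$ for all $j$;
\item if $\nu_1\succeq\dots\succeq\nu_n$ are the eigenvalues of $A$, then every \emph{gap} $\nu_1-\nu_i$, $i\ge2$, has some order $j\le q$ and a leading coefficient of at least $\gamma_j$;
\item $\nu_1$ has a unit eigenvector $\bv$ with $\langle\x,\bv[0]\rangle\ge1/2$.
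\end{enumerate}
\end{definition}

For $q=0$ and $A[0]\ge0$ these are quantitative forms of the assumptions in \cite{EMS}.

\begin{definition}
An \emph{algorithm of width $w$} is given $\bg$ and $\x$. In one \emph{product} it chooses a vector $\y=\sum_{i=1}^w\y_it^{r_i}$ with $\y_i\in\RR^n$, $r_i\in\mathbb Q$, and receives $A\y$ exactly. Between the products it may use randomness and any measurable operations on the coefficients it has seen. Its cost is the maximal number of products.
\end{definition}

We need one result on random matrices.

\begin{theorem}[\cite{BDER,JL}]\label{thm:wishart}
Let $Z$ be a $D\times K$ matrix with independent $N(0,1)$ entries. Let $H$ be a symmetric $K\times K$ matrix with independent entries, $N(0,1)$ above and $N(0,2)$ on the diagonal. The total variation distance between $Z^\T Z$ and $DI+\sqrt D\,H$ tends to zero as $D/K^3\to\infty$. In particular, there is $C_0\ge1$ such that it is at most $1/8$ whenever $D\ge C_0K^3$.
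\end{theorem}

The number $\Gamma$ from \eqref{eq:Gamma} enters both of our bounds through the same recursion.

\begin{lemma}\label{lem:weights}
Let $\kappa>0$, $e_j=1+j(j+1)/2$ and
\begin{equation}\label{eq:g}
g_j=\kappa^{e_j}\gamma_j\prod_{l<j}g_l^{\,j-1-l},\qquad 0\le j\le q.
\end{equation}
Then, with exponents $0\le E_j\le5\cdot2^{j-1}$ and $0\le E\le4\cdot2^q$,
$$
g_j=\kappa^{E_j}\gamma_j\prod_{l\le j-2}\gamma_l^{2^{j-2-l}},\qquad g_0\cdots g_q=\kappa^E\,\Gamma .
$$
\end{lemma}

\begin{proof}
Put $a_j=\kappa^{e_j}\gamma_j$, $G_j=g_0\cdots g_j$ and $H_j=G_0\cdots G_j$, with $H_{-1}=H_{-2}=1$. Then \eqref{eq:g} says that $g_j=a_jH_{j-2}$. Hence $G_j=a_jH_{j-1}$ and $H_j=a_jH_{j-1}^2=\prod_{l\le j}a_l^{2^{j-l}}$. This gives both formulas. The bounds on the exponents follow from $e_j\le2^j$ and $\sum_{l\ge0}e_l2^{-l}=6$.
\end{proof}

\section{Properties of chains}

This section prepares the lower bound. Lemma \ref{lem:step} describes the operations from which the hard pencils are built, and Lemma \ref{lem:sign} provides the problem that will be hidden in them.

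For an orthogonal $k\times k$ matrix $W$, let $P(W)$ be the form $\frac12\|\y'-W\y\|_2^2$ on the pairs $(\y,\y')\in\RR^{2k}$. It is an orthogonal projector of rank $k$.

\begin{definition}
Let $W=W_N\cdots W_1$ be a product of orthogonal $k\times k$ matrices and $0<\omega\le1$. The \emph{chain} consists of the two forms
$$
X=\frac12\sum_{i=1}^N\|\bb_i-W_i\ba_i\|_2^2,\qquad Y=\frac12\sum_{i=0}^N\|\ba_{i+1}-\bb_i\|_2^2
$$
in the variables $\y,\ba_1,\bb_1,\dots,\ba_N,\bb_N,\y'\in\RR^k$, where $\bb_0:=\omega\y$ and $\ba_{N+1}:=\omega\y'$. We call $\p=(\y,\y')$ the \emph{ends} of a vector, and we call the vectors in $\ker X\cap\ker Y$ \emph{flat}.
\end{definition}

Different summands of one form involve different variables, so $X$ is a projector and $0\le Y\le I$. The flat vectors form a space of dimension $k$. Their ends are the pairs $(\y,W\y)$, and the ends carry the fraction $1/\mu$ of their squared norm, where
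$$
\mu:=1+N\omega^2 .
$$

\begin{lemma}\label{lem:chain}
Let $\tau_0\in\{0,1\}$ and $0<12N^2g\le1$. One can choose $\omega$, depending only on $N,g,\tau_0$, such that $1/\mu\ge1-3N^2g\ge3/4$ and the following holds.
\begin{enumerate}[label=$\arabic*.$]
\item Let $\Delta=X+Y$ if $\tau_0=1$, and let $\Delta$ be the compression of $Y$ to $\ker X$ if $\tau_0=0$. Then $\ker\Delta$ is the space of flat vectors, and the non-zero eigenvalues of $\Delta$ are at least $g$.
\item There are scalar functions $f(\xi,\tau)$ and $z(\xi,\tau)$, real analytic near $(0,\tau_0)$ and depending only on $N,g,\tau_0$, with
$$
f(0,\tau_0)=\mu g,\qquad z(0,\tau)=0,\qquad\partial_\xi z(0,\tau_0)=1/g .
$$
For $(\xi,\tau)$ near $(0,\tau_0)$ with $\tau>0$, the Schur complement of $\tau^{-1}X+Y-\xi$ onto the ends exists and equals $f\cdot(P(W)-z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell=N+1+N\tau_0\le3N$ and $\omega^2=\ell g/(1-N\ell g)\le 4Ng\le1$. Then $1/\mu=1-N\ell g$ and $\omega^2=\mu\ell g$.

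Rotate $\ba_i$ by $(W_{i-1}\cdots W_1)^\T$, $\bb_i$ by $(W_i\cdots W_1)^\T$ and $\y'$ by $W^\T$. This turns all $W_i$ into $I$ and $P(W)$ into $P(I)$, and the $k$ coordinates decouple. So we may assume $k=1$ and $W_i=1$. Now $\tau^{-1}X+Y$ is the energy of the potentials $u=(b_0,a_1,b_1,\dots,a_{N+1})$ on a path with the resistances $2,2\tau,2,\dots,2\tau,2$. The total resistance is $r=2(N+1+N\tau)$. Restriction to $\ker X$ corresponds to $\tau=0$.

1. The squared norm of a vector is $\sum m_iu_i^2$, where the masses $m_i$ are $\omega^{-2}$ at the ends and $1$ elsewhere. The total mass is $2\mu/\omega^2$. If the vector is orthogonal to the flat ones, then $\sum m_iu_i=0$. A variance is at most a quarter of the squared range, so by the Cauchy--Schwarz inequality
$$
\sum m_iu_i^2\le\frac{2\mu}{\omega^2}\cdot\frac{(\max u-\min u)^2}{4}\le\frac{\mu}{2\omega^2}\cdot2\ell\,\Delta(u)=\frac{\Delta(u)}g .
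$$

2. The inverse of the interior block of $\tau^{-1}X+Y$ is the Green matrix of the path, $G_{ij}=r_i(r-r_j)/r$ for $i\le j$, where $r_i$ is the resistance between the left end and the vertex $i$. It is analytic near $\tau_0$, also if $\tau_0=0$. The form $X$ does not involve the ends. Hence the Schur complement is
$$
Y_{\mathrm{ee}}-\xi-Y_{\mathrm{ei}}(I-\xi G)^{-1}G\,Y_{\mathrm{ie}},
$$
where the subscripts denote the end and interior blocks, and it is analytic near $(0,\tau_0)$. The path is symmetric under reflection, so this matrix has the eigenvectors $(1,1)$ and $(1,-1)$. Call the eigenvalues $\alpha$ and $\beta$.

At $\xi=0$ the Schur complement is the minimal energy for given ends, which is $\omega^2(y-y')^2/r$. Thus $\alpha(0,\tau)=0$ and $\beta(0,\tau_0)=\omega^2/\ell=\mu g$. Its derivative in $\xi$ at $\xi=0$ is the form $-\|\p\|_2^2-\|GY_{\mathrm{ie}}\p\|_2^2$, that is, minus the squared norm of the minimizer. For $\p=(1,1)$ the minimizer is flat, so $\partial_\xi\alpha(0,\tau_0)=-\mu$. It remains to take $f=\beta-\alpha$ and $z=-\alpha/f$.
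\end{proof}

From now on $\omega$ is always chosen by Lemma \ref{lem:chain}.

\begin{definition}
A \emph{standard pencil} is a symmetric pencil $L=P(W)+tV$ on $\RR^{2k}$ with $-I\le V\le0$. Given $W=W_N\cdots W_1$ and $g$, we identify $\RR^{2k}$ with the ends of the chain. The \emph{stretched} and the \emph{delayed} pencil are
\begin{align*}
L^{\mathrm s}&=X+Y+t\langle\p,V\p\rangle&&(\tau_0=1),\\
L^{\mathrm d}&=X+\|\h\|_2^2+t\big(Y+2\langle\h,(-V)^{1/2}\p\rangle\big)&&(\tau_0=0),
\end{align*}
where $\h\in\RR^{2k}$ is an additional variable.
\end{definition}

Exactly $k$ eigenvalues $\theta_1\preceq\dots\preceq\theta_k$ of a standard pencil have constant term $0$. The others have constant term $1$.

\begin{lemma}\label{lem:step}
For each of the two constructions there is a map $\theta\mapsto\hat\theta$ on the convergent series without constant term, depending only on $N$, $g$ and $\tau_0$, with the following properties.
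\begin{enumerate}[label=$\arabic*.$]
\item If $\theta'-\theta$ begins with $ct^i$, then $\hat\theta'-\hat\theta$ begins with $c\,g^{1-i}\mu^{-i}t^i$.
\item The $k$ smallest eigenvalues of $L^{\mathrm s}$ are $\hat\theta_1,\dots,\hat\theta_k$. The others have a constant term of at least $g$.
\item The $k$ smallest eigenvalues of $L^{\mathrm d}$ are $t\hat\theta_1,\dots,t\hat\theta_k$. Each of the others has constant term $1$ or begins with $ct$, where $c\ge g$.
\item If $\theta_1$ is simple with unit eigenvector $\bu$, and $\bu'$ is the lowest unit eigenvector of the new pencil, then the ends of $\bu'[0]$ are $\pm\mu^{-1/2}\bu[0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t>0$ and $|\xi|$ be small. By Lemma \ref{lem:chain} the Schur complement of $L^{\mathrm s}-\xi$ onto the ends is
$$
f\cdot\big(P(W)+sV-z\big),\qquad\text{where }\tau=1,\quad s=\frac tf .
$$
In $L^{\mathrm d}-t\xi$ the elimination of $\h$ contributes $t^2V/(1-t\xi)$, so the Schur complement is
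$$
tf\cdot\big(P(W)+sV-z\big),\qquad\text{where }\tau=t,\quad s=\frac t{(1-t\xi)f} .
$$
In both cases it is a non-zero multiple of $L(s)-z$. Here $z$ and $s/t$ are analytic functions of $(\xi,t)$ near the origin, and at the origin $z=0$, $\partial_\xi z=1/g$ and $s/t=1/(\mu g)$.

Put $F_\theta(\xi,t)=z-\theta(s)$. Since $s(\xi,0)=0$, we have $F_\theta(0,0)=0$ and $\partial_\xi F_\theta(0,0)=1/g$. We define $\hat\theta$ by the implicit function theorem from $F_\theta(\hat\theta(t),t)=0$, $\hat\theta(0)=0$. Then
\begin{align*}
(\hat\theta'-\hat\theta)\big(g^{-1}+o(1)\big)&=F_\theta(\hat\theta',t)-F_\theta(\hat\theta,t)\\
&=(\theta'-\theta)\big(s(\hat\theta',t)\big)=c\Big(\frac t{\mu g}\Big)^i(1+o(1))
\end{align*}
as $t\to0$, which proves 1.

Let $\bu_1,\dots,\bu_k$ be orthonormal eigenvectors of $L$ for $\theta_1,\dots,\theta_k$. At $\xi=\hat\theta_i(t)$ the vector $\bu_i(s)$ lies in the kernel of the Schur complement. Hence it extends to an eigenvector of $L^{\mathrm s}$ with eigenvalue $\hat\theta_i$, or of $L^{\mathrm d}$ with eigenvalue $t\hat\theta_i$. These $k$ eigenvectors are linearly independent for small $t$, because their ends tend to the orthonormal vectors $\bu_i[0]$. So we have found $k$ eigenvalues, counted with multiplicity.

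Now $L^{\mathrm s}[0]=\Delta$, while $L^{\mathrm d}[0]$ is a projector and the compression of $L^{\mathrm d}[1]$ to its kernel is $\Delta$. As $\dim\ker\Delta=k$, the eigenvalues just found account for all of $\ker\Delta$. Thus 2 and 3 follow from Lemma \ref{lem:chain} and Remark \ref{rem:first}. We also see that $\bu'[0]$ is flat, so its ends have norm $\mu^{-1/2}$. For small $t>0$ the ends of $\bu'(t)$ are parallel to $\bu(s)$, and $t\to0$ gives 4.
\end{proof}

\begin{remark}\label{rem:normal}
The delayed pencil has the form $X+\|\h\|_2^2+tV'$ with $-I\le V'\le2I$. To \emph{normalize} such a pencil means to replace $V'$ by $(V'-2I)/3$ and to pass to the orthonormal coordinates
$$
\Big(\ba_1,\dots,\ba_N,\frac{\p-\h}{\sqrt2}\Big),\qquad\Big(\bb_1,\dots,\bb_N,\frac{\p+\h}{\sqrt2}\Big).
$$
The result is a standard pencil with the orthogonal matrix
\begin{equation}\label{eq:sum}
W_1\oplus\dots\oplus W_N\oplus I_{2k}.
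\end{equation}
An eigenvalue $\theta(t)$ becomes $\theta(t/3)-2t/3$. So the leading coefficient of a difference of order $i$ is multiplied by $3^{-i}$, and the constant terms of the eigenvectors do not change.
\end{remark}

The iteration will start from the following pencil.

\begin{lemma}\label{lem:base}
Let $W_N\cdots W_1=\sigma I$ with $\sigma=\pm1$, and let $\tau_0=0$. Fix a unit vector $\mathbf e\in\RR^k$ and let $\x_\pm=(\mathbf e,\pm\mathbf e)/\sqrt2$, supported on the ends. Then the lowest eigenpair $(\theta_1,\bu)$ of
$$
X+\|\h\|_2^2+t\Big(Y-g\,\x_+\x_+^\T-\frac g2\,\x_-\x_-^\T\Big)
$$
satisfies $\theta_1[0]=0$, $\langle\bu[0],\x_\sigma\rangle^2\ge1/\mu$ and
$$
\theta_1[1]\in[-g,-3g/4]\ \text{ if }\sigma=1,\qquad\theta_1[1]\in[-g/2,-3g/8]\ \text{ if }\sigma=-1 .
$$
Every other eigenvalue $\theta$ with $\theta[0]=0$ has $\theta[1]\ge0$.
\end{lemma}

\begin{proof}
Put $\eta_+=g$ and $\eta_-=g/2$. The compression from Remark \ref{rem:first} is $\Delta'-\eta_\sigma\x_\sigma\x_\sigma^\T$, where $\Delta'=\Delta-\eta_{-\sigma}\x_{-\sigma}\x_{-\sigma}^\T$. Flat vectors have the ends $(\y,\sigma\y)$ and are orthogonal to $\x_{-\sigma}$. So $\Delta'\ge0$ by Lemma \ref{lem:chain}, and the compression has at most one negative eigenvalue. Testing it on the unit flat vector with the ends $\mu^{-1/2}\x_\sigma$ gives the first inequality in
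$$
-\eta_\sigma/\mu\ \ge\ \theta_1[1]\ \ge\ -\eta_\sigma\langle\bu[0],\x_\sigma\rangle^2 ,
$$
and $\Delta'\ge0$ gives the second. All claims follow, since $1/\mu\ge3/4$.
\end{proof}

Finally, we show that the sign $\sigma$ cannot be found quickly, even if all factors are queried in parallel.

\begin{lemma}\label{lem:sign}
Let $D\ge C_0(wS^2)^3$ and $\sigma=\pm1$. Let $Q_1,\dots,Q_S$ be independent Haar distributed orthogonal $D\times D$ matrices, $Q_0=\sigma Q_S$ and $U_i=Q_iQ_{i-1}^\T$, so that $U_S\cdots U_1=\sigma I$. Consider a randomized adaptive procedure that in each of $R<S/4$ rounds applies every $U_i$ and every $U_i^\T$ to $w$ vectors of its choice. Then the distributions of its output for $\sigma=1$ and $\sigma=-1$ have total variation distance at most $1/4$.
\end{lemma}

\begin{proof}
Put $Q_{S+1}=\sigma Q_1$. Every query asks for a vector $Q_{i\pm1}Q_i^\T\y$ with $1\le i\le S$, and each $Q_i^\T$ is applied $2w$ times per round. Take independent standard Gaussian vectors $\z_{i,a}\in\RR^D$ for $1\le i\le S$, $1\le a\le2wR$, and extend them to $i\in\mathbb Z$ by $\z_{i+S,a}=\sigma\z_{i,a}$.

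We sample the $Q_i$ only as far as they are needed. For each $1\le i\le S$ we keep a list of pairs $(\bu,\y)$ with $Q_i\bu=\y$, in which both the first and the second components are orthonormal. Conditionally on the past, the $Q_i$ are independent and uniform among the orthogonal matrices consistent with their lists. This follows by induction from the invariance of the Haar measure: under such a distribution, the image or preimage of a new orthogonal unit vector is uniform on the unit sphere of the other orthogonal complement, and given this value the distribution is of the same kind (compare \cite[Theorem 3.1]{DEM}). Hence the following rules produce answers with the correct joint distribution.
\begin{enumerate}[label=(\alph*)]
\item To apply $Q_i^\T$, orthogonalize the argument against the second components of list $i$. If the remainder is non-zero, normalize it and add it to the list. Its partner is the next unused $\z_{i,a}$, orthonormalized against the first components. Answer by linearity.
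\item To apply $Q_i$, orthogonalize the argument against the first components. If the remainder is non-zero, normalize it and add it to the list. Its partner is a new auxiliary Gaussian vector, orthonormalized against the second components. Answer by linearity.
\end{enumerate}
In each round we perform all steps (a) before all steps (b), using $Q_{S+1}\bu=Q_1(\sigma\bu)$ and $Q_0\bu=Q_S(\sigma\bu)$.

We store the first components as formal linear combinations of the symbols $\z_{j,a}$, $j\in\mathbb Z$. The two multiplications by $\sigma$ are then the shifts $j\mapsto j-S$ and $j\mapsto j+S$, which do not require knowledge of $\sigma$. By induction, after round $r$ list $i$ involves only symbols with $|j-i|\le r$. The coefficients are computed from inner products. Therefore the output is a function, the same for both signs, of the array
$$
\big(\langle\z_{j,a},\z_{j',a'}\rangle:\ |j-j'|\le2R\big)
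$$
and of independent random variables whose distribution does not depend on $\sigma$.

The array is symmetric and invariant under a simultaneous shift of $j$ and $j'$ by $S$. So it is determined by its entries with $1\le j\le S$ and $j\le j'\le j+2R$, where $a\le a'$ if $j=j'$. Since $4R<S$, these are distinct entries, up to symmetry, of the Gram matrix of the $2wRS\le wS^2$ original vectors, except that the entries with $j'>S$ are multiplied by $\sigma$. The latter are off the diagonal. The distribution of $DI+\sqrt D\,H$ does not change if the signs of fixed off-diagonal entries are reversed. Two applications of Theorem \ref{thm:wishart} now give the bound $1/8+1/8$.
\end{proof}

\section{Lower bound}

We can now prove the main result.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $q\ge1$, $w\ge1$ and $0<\gamma_0,\dots,\gamma_q\le2^{-30}$. For some $n=O(w^3\Gamma^{-7/2})$ there is a family of pairs $(A,\x)\in\mathcal M(\bg)$ of dimension $n$, with $A=A[0]+A[1]t$ and $A[0],A[1]\ge0$, such that the following holds. Every algorithm of width $w$ that, for each pair of the family, returns $\bv[0]$ within Euclidean distance $1/2$ with probability at least $2/3$, has a cost of at least
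$$
2^{-15\cdot2^q}\,\Gamma^{-1/2}.
$$
The same is true for algorithms that return $\nu_1[q]$ within $\gamma_q/3$.
\end{theorem}

Since the coefficients are positive semidefinite, $\nu_1$ is also the eigenvalue of largest modulus.

\begin{proof}
\emph{Parameters.} Define $g_j$ by \eqref{eq:g} with $\kappa=12$. Then $g_0=12\gamma_0$, and Lemma \ref{lem:weights} gives $g_j\le(12^5\,2^{-30})^{2^{j-1}}\le2^{-12\cdot2^{j-1}}$ for $j\ge1$. In all cases $g_j\le4^{-j-5}$. Put
$$
N_j=\lfloor2^{-j-5}g_j^{-1/2}\rfloor\ge2^{-j-6}g_j^{-1/2},\qquad S=N_0\cdots N_q .
$$
Lemma \ref{lem:chain} applies to $(N_j,g_j)$, and the corresponding numbers $\mu_j$ satisfy
\begin{equation}\label{eq:mu}
\prod_{j=0}^q\mu_j^{-1}\ge1-3\sum_{j\ge0}4^{-j-5}=\frac{255}{256}.
\end{equation}
We have $\sum_{j\le q}(j+6)\le6.5\cdot2^q$ and $12^2<2^{7.5}$. Hence, again by Lemma \ref{lem:weights},
\begin{equation}\label{eq:S}
2^{-14\cdot2^q}\Gamma^{-1/2}\le S\le32^{-q-1}\Gamma^{-1/2}.
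\end{equation}

\emph{Construction.} Let $D=\lceil C_0(wS^2)^3\rceil$. The family is indexed by the tuples of orthogonal $D\times D$ matrices with $U_S\cdots U_1=\sigma I$, $\sigma=\pm1$. We perform the steps $j=q,q-1,\dots,0$, and step $j$ uses a chain with the parameters $(N_j,g_j)$.
\begin{itemize}
\item $L_q$ is the normalization of the pencil of Lemma \ref{lem:base}.
\item $L_j$ is the normalization of $L_{j+1}^{\mathrm d}$ for $q>j\ge1$.
\item $A=I-\frac12L_1^{\mathrm s}$.
\end{itemize}
The factorizations are chosen as follows. At the beginning of step $j$ the current matrix $W$ is written as a product of $N_0\cdots N_j$ block diagonal matrices. Their blocks are identities and the $U_i$, each $U_i$ occurring exactly once. For $j=q$ this is the product $U_S\cdots U_1$. We obtain $W_1,\dots,W_{N_j}$ by splitting the product into consecutive groups of equal length. The direct sum \eqref{eq:sum} is then a product of $N_0\cdots N_{j-1}$ matrices of the same kind, as required for the next step. In step $0$ every group is a single factor.

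Consequently, $A$ depends on the $U_i$ only through the form $X$ of step $0$, and the product of $A$ with a real vector can be computed by applying each $U_i$ and each $U_i^\T$ once, all in parallel. Moreover, $0\le A[0],A[1]\le I$, and \eqref{eq:S} gives
$$
n=2D(N_0+1)\prod_{j=1}^q(N_j+2)\le4\cdot3^qSD=O(w^3\Gamma^{-7/2}).
$$

\emph{Gaps.} Consider the differences of positive order between the lowest eigenvalue of $L_j$ and the other ones. By Lemmas \ref{lem:step} and \ref{lem:base} and Remark \ref{rem:normal}, each of them is either inherited from $L_{j+1}$, or it is new and has order $1$ and a leading coefficient of at least $g_j/12$.

A difference that is new in $L_j$ enters step $l<j$ with the order $i=j-l$. If $l\ge1$, this step raises the order by one and multiplies the leading coefficient by $g_l^{1-i}\mu_l^{-i}3^{-i-1}$. Step $0$ keeps the order and multiplies the leading coefficient by $g_0^{1-i}\mu_0^{-i}/2$. As $\mu_l\le4/3$, both factors are at least $12^{-i}g_l^{1-i}$. So the difference ends as a gap of $A$ of order $j$ whose leading coefficient is at least
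\begin{equation}\label{eq:track}
\frac{g_j}{12}\prod_{l<j}12^{-(j-l)}g_l^{-(j-1-l)}=\gamma_j .
\end{equation}
By Lemma \ref{lem:step}, all other gaps of $A$ have a constant term of at least $g_0/2\ge\gamma_0$.

The same computation compares a member with $\sigma=1$ and a member with $\sigma=-1$. The lowest eigenvalues of their pencils $L_q$ differ at order $1$ by at least $g_q/12$, and the maps $\theta\mapsto\hat\theta$ do not depend on the member. Hence \eqref{eq:track} with $j=q$ shows that their largest eigenvalues $\nu_1^+$ and $\nu_1^-$ satisfy
\begin{equation}\label{eq:value}
\nu_1^+[q]-\nu_1^-[q]\ge\gamma_q .
\end{equation}

\emph{Eigenvector.} Each space is embedded into the next one as the space of ends. So $\x_+$ and $\x_-$ become orthonormal vectors in $\RR^n$ that do not depend on the $U_i$. Lemmas \ref{lem:step} and \ref{lem:base} together with \eqref{eq:mu} give $\langle\bv[0],\x_\sigma\rangle^2\ge255/256$. With the appropriate sign of $\bv$,
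\begin{equation}\label{eq:vector}
\|\bv[0]-\x_\sigma\|_2<1/10 .
\end{equation}
We take $\x=(\x_++\x_-)/\sqrt2$ for the whole family. Then $\langle\x,\bv[0]\rangle>1/\sqrt2-1/10>1/2$, and therefore $(A,\x)\in\mathcal M(\bg)$.

\emph{Conclusion.} By \eqref{eq:vector}, a vector within $1/2$ of $\bv[0]$ is closer to $\x_\sigma$ than to $\x_{-\sigma}$. By \eqref{eq:value}, a number within $\gamma_q/3$ of $\nu_1[q]$ determines $\sigma$ by comparison with a fixed threshold. So in both cases the algorithm finds $\sigma$ with probability at least $2/3$. If the $U_i$ are random as in Lemma \ref{lem:sign}, its output distributions for the two signs thus have distance at least $1/3$. One product of width $w$ can be simulated by one round of that lemma. Hence the cost is at least $S/4$, and \eqref{eq:S} finishes the proof.
\end{proof}

\begin{remark}
The simulation produces the $w$ vectors $A\y_i$ separately. So the theorem also bounds the number of steps of block methods, such as subspace iteration, with a total of $w$ terms per step.
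\end{remark}

\section{Nested iteration algorithm}

In this section we show that the power of $\Gamma$ in Theorem \ref{thm:lower} is correct. The algorithm is Kato's reduction process, with the spectral projectors replaced by polynomial filters.

For a series of numbers, vectors or matrices put $\|B\|=\sum_j\|B[j]\|_2$. This norm is submultiplicative and does not grow under truncation.

\begin{definition}
A \emph{$\delta$-product of degree $M$} with $B$ is a procedure that receives a vector polynomial $\y$ of degree at most $M$ and returns one that is within $\delta\|\y\|$ of $B\y\bmod t^{M+1}$.
\end{definition}

Let $T_k$ be the Chebyshev polynomials. Recall that $1+k^2u\le T_k(1+u)\le e^{k\sqrt{2u}}$ for $u\ge0$.

\begin{lemma}\label{lem:cheb}
Let $Z_0$ be a real symmetric matrix with spectrum in $[-1,1+u]$, where $u\ge0$, and let $\rho=T_k(1+u)$. Let $Z$ be a matrix series with $\|Z-Z_0\|+\eta\le1/(4k^2\rho)$. Then $\|T_k(Z)-T_k(Z_0)\|\le4k^2\rho^2\|Z-Z_0\|$. Moreover, $k$ successive $\eta$-products with $Z$ give an $8k^2\rho^2\eta$-product of the same degree with $T_k(Z)$.
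\end{lemma}

\begin{proof}
If $\y_1=Z_0\y_0+\mathbf r_1$ and $\y_{j+1}=2Z_0\y_j-\y_{j-1}+\mathbf r_{j+1}$, then $\y_j=T_j(Z_0)\y_0+\sum_{i=1}^j\mathcal U_{j-i}(Z_0)\mathbf r_i$, with the Chebyshev polynomials $\mathcal U_j$ of the second kind. For $j\le k$ we have $\|T_j(Z_0)\|\le\rho$ and $\|\mathcal U_j(Z_0)\|\le(j+1)\rho$, whence
\begin{equation}\label{eq:cheb}
\|\y_j-T_j(Z_0)\y_0\|\le k^2\rho\max_{i\le j}\|\mathbf r_i\| .
\end{equation}
Run the three-term recurrence with $\eta$-products with $Z$. Then $\|\mathbf r_{j+1}\|\le2(\|Z-Z_0\|+\eta)\|\y_j\|$, and \eqref{eq:cheb} gives $\|\y_j\|\le2\rho\|\y_0\|$ by induction. The same argument for the matrix recurrence with $\y_0=I$ and $\eta=0$ proves the first claim.

The errors $\mathbf d_j=\y_j-T_j(Z)\y_0$, truncated to the given degree, satisfy the same recurrence with $\mathbf d_0=0$ and $\|\mathbf r_{j+1}\|\le2\|Z-Z_0\|\|\mathbf d_j\|+4\rho\eta\|\y_0\|$. By \eqref{eq:cheb}, $\max\|\mathbf d_j\|\le\frac12\max\|\mathbf d_j\|+4k^2\rho^2\eta\|\y_0\|$, which proves the second claim.
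\end{proof}

Put $c_0=e^{-30}$.

\begin{lemma}\label{lem:reduce}
Let $B$ be a real symmetric series with $\|B\|\le1$, and let $0<g\le1$. Suppose that $\beta$ is an eigenvalue of $B[0]$ and that all eigenvalues different from $\beta$ are at most $\beta-g$. Put $\tilde B(t)=B(c_0gt)$, let $\Pi$ be the spectral projector of $\tilde B$ for the eigenvalues with constant term $\beta$, and let
$$
B'=\frac{(\tilde B-\beta)\Pi}{gt}-\frac12(I-\Pi).
$$
\begin{enumerate}[label=$\arabic*.$]
\item $\|\Pi-\Pi[0]\|\le4c_0$, and $B'$ is a symmetric power series with $\|B'\|\le1$ and with the eigenvectors of $\tilde B$. A gap of $B$ beginning with $ct^i$, $i\ge1$, becomes a gap of $B'$ beginning with $c\,c_0^ig^{i-1}t^{i-1}$. A gap of order $0$ becomes a gap with a constant term of at least $1/4$.
\item Suppose that $g$ and a unit vector $\x$ with $\|\Pi[0]\x\|_2\ge1/2$ are known, and let $\delta\le1/2$. Then a $\delta$-product of degree $M$ with $\Pi$ or with $B'$ can be performed by $O(g^{-1/2}\log\frac1{g\delta})$ $\eta$-products of degree $M+1$ with $B$, where $\log\frac1\eta=O\big(\log\frac1\delta+(M+1)\log\frac2g\big)$.
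\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\|\tilde B-B[0]\|\le c_0g$, and $\|(\zeta-B[0])^{-1}\|\le2/g$ on the circle $|\zeta-\beta|=g/2$. The Neumann series gives $\|(\zeta-\tilde B)^{-1}-(\zeta-B[0])^{-1}\|\le8c_0/g$ there. Integrating over the circle with the weights $1$ and $\zeta-\beta$, and using $(B[0]-\beta)\Pi[0]=0$, we get
$$
\|\Pi-\Pi[0]\|\le4c_0,\qquad\|(\tilde B-\beta)\Pi\|\le2c_0g .
$$
So $B'$ is a power series with $\|B'\|\le1$. An eigenvalue $\nu$ of $B$ with $\nu[0]=\beta$ becomes $(\nu(c_0gt)-\beta)/(gt)$, whose constant term has modulus at most $2c_0$. All other eigenvalues become $-1/2$. This proves the statements on the gaps.

2. First we locate $\beta$ roughly. Suppose that $\beta\in[a,a+\ell]\subset[-1,1]$, and put $Z=B[0]+1-a-\ell/3$ and $k=\lceil4\ell^{-1/2}\rceil$. The spectrum of $Z$ lies in $[-1,1+\ell]$. If $\beta$ is in the lower third of the interval, then $\|T_k(Z)\x\|_2\le1$. If it is in the upper third, then $\|T_k(Z)\x\|_2\ge\frac12(1+k^2\ell/3)>3$. By Lemma \ref{lem:cheb} with $Z_0=Z$ and $\rho=O(1)$, we can compute this norm within $1/2$ and discard one of these thirds. Starting from $[-1,1]$, we obtain $\hat\beta$ with $|\hat\beta-\beta|\le c_0g$ after $O(g^{-1/2})$ products in total.

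Next we apply Lemma \ref{lem:cheb} with $u=g$, $k=\lceil10g^{-1/2}\rceil$ and
$$
Z_0=B[0]+1+g-\beta,\qquad Z=\tilde B+1+g-\hat\beta .
$$
Here $100\le\rho\le e^{16}$ and $4k^2\rho\|Z-Z_0\|\le968\,e^{16}c_0<10^{-3}$. Further, $\|T_k(Z_0)/\rho-\Pi[0]\|\le1/100$. Hence $F=T_k(Z)/\rho$ commutes with $\Pi$ and satisfies $\|F-\Pi\|\le1/50$. We sharpen this filter by the majority polynomial
$$
p(F)=\sum_{i=j+1}^{2j+1}\binom{2j+1}iF^i(I-F)^{2j+1-i}.
$$
We have $F^i(I-\Pi)=(F-\Pi)^i(I-\Pi)$ and $(I-F)^i\Pi=(\Pi-F)^i\Pi$, and $F$, $I-F$, $\Pi$, $I-\Pi$ have norm at most $2$. Therefore
$$
\|p(F)-\Pi\|\le\|p(F)(I-\Pi)\|+\|(I-p(F))\Pi\|\le4\cdot8^j\,50^{-j-1}\le2^{-j}.
$$

An $\eta$-product of degree $M+1$ with $B$ yields, by rescaling $t$, an $\eta(c_0g)^{-M-1}$-product with $\tilde B$. So $k$ of them yield an $\eta'$-product with $F$, where $\eta'=O(\eta(c_0g)^{-M-2})$. If $\eta'\le1$, repeating this gives $F^i\y$ within $3^i\eta'\|\y\|$. The moduli of the coefficients of $p$ sum to at most $3^{2j+1}$. Thus $(2j+1)k$ products with $B$ give $\Pi\y$ within $(2^{-j}+9^{2j+1}\eta')\|\y\|$. For $j=O(\log\frac1{g\delta})$ and $\eta$ as in the statement, this error is an arbitrarily small constant multiple of $g\delta\|\y\|$.

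Finally, $\beta=\langle\x,B[0]\Pi[0]\x\rangle/\langle\x,\Pi[0]\x\rangle$ with a denominator of at least $1/4$. So we obtain $\beta$, and then $(\tilde B-\beta)\Pi\y\bmod t^{M+2}$, with the same accuracy up to a constant factor. We discard the constant term of the latter approximation, divide by $gt$ and subtract the approximation of $\frac12(\y-\Pi\y)$. Modulo $t^{M+1}$ this is a $\delta$-product with $B'$.
\end{proof}

\begin{theorem}[Nested iteration]\label{thm:upper}
Let $q,m\ge0$, $\bg\in(0,1]^{q+1}$ and $0<\varepsilon\le1/2$. There is a deterministic algorithm of width $m+q+2$ that, for every $(A,\x)\in\mathcal M(\bg)$, returns $\nu_1[j]$ and $\bv[j]$ for all $j\le m$ within $\varepsilon$. Its cost is at most
$$
C^{2^q}\,\Gamma^{-1/2}\Lambda^{q+1},\qquad\text{where }\Lambda=(m+1)\log\frac2\Gamma+\log\frac1\varepsilon .
$$
\end{theorem}

\begin{proof}
Define $g_j$ by \eqref{eq:g} with $\kappa=c_0/2$, so that $g_j\le1/4$. Put $B_0(t)=\frac12A(t/2)$, which has norm at most $1$. For $j<q$ let $B_{j+1}=B_j'$ be formed with $g=g_j$.

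We check by induction that Lemma \ref{lem:reduce} applies to $(B_j,g_j)$. A gap of $B_j$ of order $0$ comes from a gap of $A$ of order at most $j$. If that order is less than $j$, its constant term is at least $1/4$. If the order equals $j$, its constant term is at least
$$
2^{-j-1}\gamma_j\prod_{l<j}c_0^{\,j-l}g_l^{\,j-l-1}\ge g_j .
$$
The top eigenvector of $B_j$ is $\bv$ with a rescaled variable, so the condition on $\x$ holds as well.

All gaps of $B_q$ have order $0$. Hence its projector is $\Pi=\bv(rt)\bv(rt)^\T$, where $r=\frac12\prod_{j\le q}c_0g_j\ge C^{-2^q}\Gamma$ by Lemma \ref{lem:weights}. With $\bu=\Pi\x$ and $a=\langle\x,\bu\rangle$ we have
$$
\bv(rt)=a^{-1/2}\bu,\qquad\nu_1(rt)=a^{-1}\langle A(rt)\x,\bu\rangle .
$$
Here $a[0]\ge1/4$, $\|a-a[0]\|\le4c_0$ and $\|A(rt)\|\le2$. By the binomial series, one $\delta$-product of degree $m$ with $\Pi$ and the product $A\x$ determine both left-hand sides modulo $t^{m+1}$ within $O(\delta)$. It suffices to take $\delta=\varepsilon r^m/C$.

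Now we apply the second part of Lemma \ref{lem:reduce} for $j=q,\dots,0$. Products with $B_0$ are exact, and the degrees never exceed $m+q+1$. Since $g_j\ge r$, every accuracy $\eta$ that occurs has $\log(1/\eta)\le C^{q+1}\Lambda$. So the number of products is at most $1+\prod_{j\le q}(C^{q+2}g_j^{-1/2}\Lambda)$. Lemma \ref{lem:weights} and $(q+1)(q+2)=O(2^q)$ give the claim.
\end{proof}

\section{Complexity and concluding remarks}

For equal gaps $\gamma_0=\dots=\gamma_q=\gamma$ we have $\Gamma=\gamma^{2^q}$, and Theorems \ref{thm:lower} and \ref{thm:upper} combine as follows.

\begin{corollary}\label{cor:equal}
Let $q\ge1$, $0<\gamma\le2^{-30}$ and $w\ge q+2$. Let $\mathcal T$ be the least cost of an algorithm of width $w$ that, on all of $\mathcal M(\gamma,\dots,\gamma)$, returns $\bv[0]$ within $1/2$ with probability at least $2/3$. Then
$$
\Big(\frac{2^{-30}}\gamma\Big)^{2^{q-1}}\le\mathcal T\le\Big(\frac C\gamma\Big)^{2^{q-1}}\log^{q+1}\frac1\gamma .
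$$
In particular, $\mathcal T=\gamma^{-2^{q-1}+o(1)}$ for fixed $q$ and $\gamma\to0$, and $\log\mathcal T=\Theta(2^q\log\frac1\gamma)$ uniformly for $\gamma\le2^{-31}$.
\end{corollary}

By \eqref{eq:Gamma}, the gaps of low order are the most expensive ones. If $q\ge1$ and $\gamma_1,\dots,\gamma_q\le2^{-30}$ are fixed and only $\gamma_0$ tends to zero, the cost is still $\gamma_0^{-2^{q-2}+o(1)}$. After the substitution of $t^{1/p}$ for $t$, all statements apply to Puiseux series in $t^{1/p}$ with gaps of order at most $q/p$.

\begin{remark}
Some bound on the width is unavoidable, since the single product with $\sum_{i=1}^n\mathbf e_it^{i/n}$ reveals all columns of $A$. Likewise, the dimension has to be large, since $n$ products of width one reveal $A$. Theorem \ref{thm:lower} says nothing about algorithms that read the entries of $A$ or solve linear systems with it.
\end{remark}

\begin{remark}
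We have not determined the optimal logarithmic factor, and we have not tried to optimize the constants. The class $\mathcal M(\bg)$ bounds the leading coefficients of the gaps only from below, and we make no claim about the smaller class in which they are also bounded from above. Theorem \ref{thm:upper} is restricted to symmetric matrices, whereas the lower bound applies to every class that contains the pencils of Theorem \ref{thm:lower}.
\end{remark}

\end{document}
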